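# Single-Trajectory Distributionally Robust Evaluation: The Optimal Sample–Memory Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust reinforcement learning (DRRL) replaces the expectation in the Bellman equation by a nonlinear worst case, which one transition cannot estimate without bias. A simulator removes this difficulty by resampling a state. A learner that follows a single trajectory must instead wait for states to recur and remember what it has seen. We determine the resulting cost. Fix a sufficiently small accuracy and all problem parameters except the number of states $S$. For a learner with $M$ bits of memory, where $(\log S)^2\le M\le S$, we prove that $\Theta(S/\log M)$ transitions are necessary and sufficient to estimate the robust value of a recurrent initial state. Further memory does not improve the order. The result holds for every superlinear $f$-divergence, including KL and all Cressie–Read orders $k>1$, and for every positive radius. The upper bound emulates an arbitrary simulator-based planner along a trajectory that misses almost all states. The lower bound holds even for a fixed policy, whose non-robust value can be estimated at a cost independent of $S$.

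## 1 Introduction

The ordinary value of a policy can be estimated by running it and averaging its returns. This works however large the state space is, and it uses almost no memory.

DRRL evaluates a policy against the worst transition model in an ambiguity set (Iyengar, 2005; Nilim & El Ghaoui, 2005). The worst case depends nonlinearly on the next-state distribution, so estimating it calls for several transitions from the same state. Liu et al. (2022) obtain these from a simulator. Liang et al. (2024) give a model-free algorithm for the Cressie–Read family that uses a single trajectory, together with an asymptotic convergence guarantee. Their algorithm stores several numbers for every state-action pair and relies on revisiting every pair.

This leaves open what is lost by giving up the simulator. A robust analogue of Monte Carlo evaluation might exist, with a cost independent of the state space. At the other extreme, it might be necessary to visit most states repeatedly. We therefore ask:

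*How long must a single trajectory be, and how much of it must be remembered, to determine a distributionally robust value?*

### 1.1 Our Contributions

We answer this question up to constant factors in $S$ and the memory size $M$.

1. We prove that any planner making a bounded number of simulator calls can be emulated in one pass over $O(S/\log M)$ transitions, for $(\log S)^2\le M\le S$. The optimal robust value can therefore be estimated after seeing a vanishing fraction of the states.
2. We prove a matching lower bound for every superlinear divergence and every positive radius. It holds for a fixed policy with known rewards and constant mixing time. Hence no robust analogue of Monte Carlo evaluation exists, and reaching the best length $\Theta(S/\log S)$ requires $S^{\Omega(1)}$ bits.
3. For the lower bound, we prove an inequality that limits what a streaming algorithm can learn from repeated symbols. It does not depend on the alphabet size and is not specific to MDPs.

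| Value to be estimated | Data | Samples, as a function of $S$ and $M$ |
|---|---|---|
| Non-robust, fixed policy | Single trajectory | $O(1)$ |
| Robust, fixed or optimal policy | Simulator | $O(1)$ |
| Robust, fixed or optimal policy | Single trajectory, $M\ge(\log S)^2$ bits | $\Theta(S/\log\min\{M,S\})$ **(this paper)** |

The results concern the value and the best action at the initial state. We do not determine the optimal dependence on the accuracy or the discount factor.

### 1.2 Related Work

**Single-Trajectory DRRL:** Following Liang et al. (2024), Jiao & Li (2026) prove a finite-sample bound for total variation sets with $O(SA)$ space. Their bound, like the generative-model bounds of Shi et al. (2023), concerns all states at once and is at least linear in $S$. Lu et al. (2024) and He et al. (2025) prove that online DRRL is hard when the adversary favors states that the nominal model rarely reaches. Our lower bound has a different cause, namely the scarcity of repeated visits. Guarantees independent of $S$ are available with a simulator, through sparse sampling (Kearns et al., 2002), or under assumptions on function classes (Bennett et al., 2024).

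**Estimating the Unseen:** The rate $S/\log S$ is known for entropy, support size and $L_1$ distance with i.i.d. samples and unrestricted memory (Valiant & Valiant, 2011; Wu & Yang, 2016; Jiao et al., 2018). We borrow moment matching from this literature. Our weights are a variant of the smoothed Good–Toulmin weights of Orlitsky et al. (2016). The new step in the upper bound is to compose such weights along the queries of a planner, on dependent data. Kong et al. (2020) estimate optimal values with sublinearly many samples in linear contextual bandits.

**Memory-Limited Inference:** Acharya et al. (2019) estimate entropy with constantly many words and linearly many samples. Diakonikolas et al. (2019) prove sample–memory tradeoffs for distribution testing. Our streaming inequality is in the spirit of Fourier growth bounds (Chattopadhyay et al., 2018; Girish et al., 2023), and one step is the standard level-one argument (O'Donnell, 2014). We know of no earlier tight tradeoff of the form $S/\log M$.

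## 2 Preliminary

### 2.1 Discounted MDPs

An MDP has $S$ states, $A$ actions, a nominal kernel $P$, deterministic rewards $r(s,a)\in[0,1]$, a discount $\gamma\in(0,1)$ and an initial state $s_0$. Put $H=1/(1-\gamma)$.

A stationary behavior policy $\pi_b$ generates one trajectory from $s_0$. We write $x_t=(s_t,a_t)$ and $P_x=P(\cdot\mid x)$.

**Condition 2.1.** The chain $(x_t)$ has a stationary law $d$, whose state marginal is also written $d$. For constants $\pi_{\min},C_0>0$ and an integer $\tau\ge1$,
$$\pi_b(a\mid s)\ge\pi_{\min},\qquad d(s_0)\ge 1/C_0,\qquad \max_x\|\mathbb P(x_t\in\cdot\mid x_0=x)-d\|_{\rm TV}\le2^{-\lfloor t/\tau\rfloor}.$$

No lower bound is placed on the stationary mass of any other state. The case $A=1$ is the evaluation of a fixed policy from its own trajectory.

### 2.2 Distributionally Robust MDPs

Let $f:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous with $f(1)=0$, and let $\rho>0$. For a random variable $X$ on a finite probability space, define
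$$\sigma(X)=\inf\{\mathbb E[LX]:\ L\ge0,\ \mathbb EL=1,\ \mathbb Ef(L)\le\rho\}.$$
By Jensen's inequality, $L$ may be replaced by $\mathbb E[L\mid X]$. Thus $\sigma$ depends only on the law of $X$. It is monotone, and $\sigma(a+bX)=a+b\sigma(X)$ for $b\ge0$.

For $(s,a)$-rectangular divergence balls, the optimal robust values are the unique solution of
$$Q^\star(s,a)=r(s,a)+\gamma\,\sigma_{s'\sim P_{s,a}}\big(V^\star(s')\big),\qquad V^\star(s)=\max_aQ^\star(s,a)$$
(Iyengar, 2005).

### 2.3 Learners with Bounded Memory

A learner with $M$ bits keeps a memory state in $\{0,1\}^M$. Each update may depend arbitrarily on the old memory, the new transition $(s_t,a_t,r_t,s_{t+1})$, the time and a random seed. The output depends on the final memory and the seed.

Let $N^\star(S,M)$ be the least trajectory length at which some such learner estimates $V^\star(s_0)$ within $\varepsilon$, with probability at least $2/3$, on every instance satisfying Condition 2.1. Unless stated otherwise, constants and the phrase "sufficiently large $S$" may depend on $(f,\rho,\gamma,A,\pi_{\min},C_0,\tau,\varepsilon)$, but not on $M$.

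## 3 Distributionally Robust Evaluation with Single Trajectory

We first describe a planner that uses a simulator. We then correct the bias that arises when its queries are answered from a short trajectory. Proofs are deferred to Appendices A and B.

### 3.1 Divergence Families

**Condition 3.1.** The function $f$ is finite near $1$, and $f(t)/t\to\infty$ as $t\to\infty$.

This covers the Cressie–Read functions $f_k(t)=\frac{t^k-kt+k-1}{k(k-1)}$ with $k>1$, the KL divergence, and CVaR. Without superlinear growth, there is in general no distribution-free sample bound even for one evaluation of $\sigma$ (Li, 2026). We assume Conditions 2.1 and 3.1 from now on.

**Lemma 3.2.** Let $\eta(\Lambda)=\rho\sup_{t>\Lambda}t/f(t)$, which tends to $0$ as $\Lambda\to\infty$. If $X,Y$ take values in $[0,b]$, then for every $\Lambda>0$,
$$|\sigma(X)-\sigma(Y)|\le\Lambda\,\mathcal W_1(X,Y)+b\,\eta(\Lambda),$$
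where $\mathcal W_1$ is the Wasserstein distance between their laws.

### 3.2 Planning with a Simulator

A *$q$-query planner* is a deterministic rule that makes $q$ queries and returns a number in $[0,1]$. Each query is a pair $x=(s,a)$, where $s$ is $s_0$ or an earlier answer. The simulator returns $r(x)$ and a fresh draw from $P_x$. Queries may be adaptive.

Let $\mu_j$ be the law of the $j$-th query. The planner has *coverage $C$* if $\mu_j\le Cd$ for every $j$.

**Lemma 3.3.**
(a) Every $q$-query planner has coverage $C_0(1+1/\pi_{\min})^q$.
(b) For every $\varepsilon>0$ there is a planner whose mean output $J$ satisfies $|HJ-V^\star(s_0)|\le\varepsilon$, with $q$ and $C$ independent of $S$. For a fixed Cressie–Read order $k>1$, both are at most $\exp(O(\log^2(1/\varepsilon)))$ as $\varepsilon\to0$.

### 3.3 Bias from Unvisited States

Suppose that a query is looked up in a batch of data where it occurs $K\sim\mathrm{Poisson}(\lambda)$ times. The lookup succeeds with probability $1-e^{-\lambda}$. On a trajectory of length $o(S)$, most lookups can fail. Conditioning on success does not solve the problem, because it favors frequently visited states.

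We instead give the lookup a signed weight. Fix $u\ge1$ and an integer $D\ge1$. Let $\mathbb P(G=j)=u^{-1}(1-u^{-1})^j$ for $j\ge0$, and define
$$w(k)=1-(-1)^k\,\mathbb E\binom{\min\{G,D\}}{k}.\tag{1}$$

**Lemma 3.4.** We have $w(0)=0$, $|w|\le2^D$, and $w(k)=1$ for $k>D$. For every $\lambda\ge0$, the mean $\bar w(\lambda)=\mathbb E\,w(\mathrm{Poisson}(\lambda))$ satisfies
$$|\bar w(\lambda)-(1-e^{-u\lambda})|\le2e^{-D/u}.$$

In expectation, the batch behaves as if it were $u$ times longer, where $u$ can be of order $D$. The variance grows exponentially in $D$, so we average exponentially many copies of the planner over the same data. This is how $M$ bits save a factor of $\log M$ in samples.

### 3.4 Algorithmic Design

> **Algorithm 1: Simulator Emulation with Single Trajectory**
>
> **Input:** a $q$-query planner, positive integers $\ell,n,R,D$, and $u\ge1$.
>
> 1. Start $R$ copies of the planner, called *particles*. Draw independent $n_1,\dots,n_q\sim\mathrm{Poisson}(n)$. If their sum exceeds $2qn$, return $0$.
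> 2. For $j=1,\dots,q$, process one *batch*:
>    - Each live particle forms its $j$-th query $x$ and sets its counter $K_j=0$.
>    - Repeat $n_j$ times: skip $\ell$ transitions, then read a *block* of $\ell$ transitions. At the first occurrence of $x$ in the block, if any, the particle increments $K_j$. With probability $1/K_j$, using its own coins, it replaces its $j$-th answer by the observed reward and next state.
>    - Particles with $K_j=0$ die.
> 3. A dead particle scores $0$. A live particle scores its output times $\prod_jw(K_j)$. Return the average score $\widehat J$.

**Theorem 3.5 (Simulator emulation).** Consider a $q$-query planner with coverage $C$ and mean output $J$. Let $\varepsilon\in(0,1)$, and choose
$$D\ge\log\frac{16q}{\varepsilon},\qquad u=\frac{D}{\log(16q/\varepsilon)},\qquad n\ge\frac{8qC}{u\varepsilon}\Big(1+\frac{2\tau SA}{\ell}\Big).$$
Then Algorithm 1 reads at most $4qn\ell$ transitions, and
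$$\mathbb P(|\widehat J-J|>\varepsilon)\le\frac{4^{qD+1}}{\varepsilon^2}\Big(\frac1R+\frac{4q(D+1)^2C\ell}{n}\Big)+\frac1{qn}+2qn\,2^{-\lfloor\ell/\tau\rfloor}.\tag{2}$$

Taking $D$ proportional to $\log M$ gives the upper bound.

**Theorem 3.6 (Upper bound).** For every $\varepsilon>0$, all sufficiently large $S$ and all $M\ge(\log S)^2$,
$$N^\star(S,M)=O\Big(\frac{S}{\log\min\{M,S\}}\Big).$$
The failure probability of the learner tends to zero as $S\to\infty$.

## 4 Lower Bound for Every Divergence

A robust value depends on when uncertainty is resolved. To quantify this, let $g(p)=\sigma(\mathrm{Bernoulli}(p))$. For a finitely supported law $\nu$ on $[0,1]$, define
$$\Psi(\nu)=\sigma_{p\sim\nu}\big(g(p)\big).$$
This is the robust value of first drawing a coin and then tossing it. Its non-robust counterpart depends only on the mean of $\nu$.

**Lemma 4.1.** There are laws $\nu_0,\nu_1$ with equal means and at most two atoms each such that $\Gamma:=\Psi(\nu_1)-\Psi(\nu_0)>0$.

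This is an elementary instance of the rigidity of time-consistent risk measures found by Kupper & Schachermayer (2009). For example, when $k=2$ and $\rho=1$, the laws $\nu_0=\frac13\delta_{2/3}+\frac23\delta_1$ and $\nu_1=\delta_{8/9}$ give $\Gamma=4/9$.

**Theorem 4.2 (Lower bound).** Let $A\ge1$, $\pi_{\min}\le1/A$, $C_0\ge5$, $\tau\ge18$ and $0<\varepsilon<\gamma^2\Gamma/2$. For all sufficiently large $S$ and all $M\ge2$,
$$N^\star(S,M)=\Omega\Big(\frac{S}{\log\min\{M,S\}}\Big).$$
This holds even when the rewards are known.

The proof constructs two random families of chains that differ only in statistics involving more than $D$ visits to one state. It then shows that $M$ bits give a distinguishing advantage of at most $\mathrm{poly}(D)\,M2^{-D}+o(1)$. A direct total variation bound would have $S$ in place of $M$. The details are in Appendices C and D.

**Corollary 4.3.** Under the hypotheses of Theorem 4.2, for $M\ge(\log S)^2$,
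$$N^\star(S,M)=\Theta\Big(\frac{S}{\log\min\{M,S\}}\Big).$$
If $A\ge2$, the same length is necessary and sufficient to find, with probability at least $2/3$, an action $a$ with $Q^\star(s_0,a)\ge V^\star(s_0)-\varepsilon$.

## 5 Conclusion

At fixed accuracy, replacing the simulator by a single trajectory raises the cost of robust evaluation from a constant to $\Theta(S/\log\min\{M,S\})$. The order is the same for every superlinear divergence and every positive radius. The constants in our algorithm are large, and we make no claim about its practical performance. Their optimal dependence on the accuracy and the horizon remains open.

# Appendix

Appendix A proves the lemmas of the main text, and Appendix B analyzes Algorithm 1. Appendix C establishes the streaming inequality in a general setting. Appendix D applies it to robust evaluation.

## A Auxiliary Lemmas

**Proof of Lemma 3.2.** Couple $X$ and $Y$ so that $\mathbb E|X-Y|=\mathcal W_1(X,Y)$. Every feasible $L$ satisfies $\mathbb E[L;L>\Lambda]\le\eta(\Lambda)$. Hence $\mathbb E[L|X-Y|]\le\Lambda\mathbb E|X-Y|+b\eta(\Lambda)$, which bounds the difference of the two infima. ∎

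**Proof of Lemma 3.3.** (a) Suppose that the expected number of copies of $s$ among $s_0$ and the first $j-1$ answers is at most $b_jd(s)$. We can take $b_1=C_0$. Then $\mu_j(s,a)\le b_jd(s,a)/\pi_{\min}$. By stationarity, the law of the $j$-th answer is at most $b_jd/\pi_{\min}$. So we can take $b_{j+1}=b_j(1+1/\pi_{\min})$.

(b) We follow Kearns et al. (2002). Build a tree of depth $T$ from $s_0$, querying every action $B\ge2$ times at each internal node. Give the leaves value zero. Back up values by the robust Bellman equation, applying $\sigma$ to the empirical law of the $B$ child values. Return the root value divided by $H$.

There are $q\le2(AB)^T$ queries. Each is reached from $s_0$ by a fixed sequence of at most $T$ actions, counting its own. The stationary chain starts at $s_0$ with probability at least $1/C_0$ and takes each prescribed action with probability at least $\pi_{\min}$. Thus $C=C_0\pi_{\min}^{-T}$ is a valid coverage.

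Let $V_t$ be the $t$-th robust value iterate from zero. Consider an action at a node with $t$ levels remaining. The empirical distribution function of $V_{t-1}$ at its children is uniformly within $\delta$ of the true one, except with probability $2e^{-2B\delta^2}$ (Massart, 1990). In that case the Wasserstein error is at most $H\delta$.

There are at most $(AB)^T$ such node-action pairs. If none fails, Lemma 3.2 and contraction in the supremum norm put the root within $H^2(\Lambda\delta+\eta(\Lambda))$ of $V_T(s_0)$. Therefore
$$|HJ-V^\star(s_0)|\le\gamma^TH+H^2(\Lambda\delta+\eta(\Lambda))+2H(AB)^Te^{-2B\delta^2}.$$
Choose $T,\Lambda,\delta,B$ in this order to make the right side at most $\varepsilon$. For $f_k$ we have $\eta(\Lambda)=O(\Lambda^{1-k})$, so $T=O(\log(1/\varepsilon))$ and $B=\mathrm{poly}(1/\varepsilon)$ suffice. The same argument applies to each $Q^\star(s_0,a)$. ∎

**Proof of Lemma 3.4.** The first three claims follow from (1). The Laguerre polynomials $L_j(\lambda)=\sum_k\binom jk(-\lambda)^k/k!$ satisfy
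$$\sum_{j\ge0}z^jL_j(\lambda)=\frac{e^{-\lambda z/(1-z)}}{1-z}\quad(|z|<1),\qquad|L_j(\lambda)|\le e^{\lambda/2}\quad(\lambda\ge0)$$
(Szegő, 1975, §§5.1 and 7.21). By (1),
$$1-\bar w(\lambda)=e^{-\lambda}\mathbb EL_{\min\{G,D\}}(\lambda).$$
The generating function gives $e^{-\lambda}\mathbb EL_G(\lambda)=e^{-u\lambda}$. These two quantities differ by at most $2\mathbb P(G>D)\le2e^{-D/u}$. ∎

**Proof of Lemma 4.1.** By Lemma 3.2, $g$ is continuous, with $g(0)=0$ and $g(1)=1$. Since $f$ is continuous near $1$ and $\rho>0$, we have $g(1/2)<1/2$. Put $\bar g(a)=1-g(1-a)$.

Suppose that the lemma fails. For $a,b\in[0,1]$, compare $\delta_{ab}$ with $a\delta_b+(1-a)\delta_0$, and compare $\delta_{1-ab}$ with $a\delta_{1-b}+(1-a)\delta_1$. This gives
$$g(ab)=g(a)g(b),\qquad\bar g(ab)=\bar g(a)\bar g(b).$$
By continuity, $g(a)=a^{\alpha}$ and $\bar g(a)=a^{\beta}$ for some $\alpha,\beta>0$. Thus $1-(1-a)^\alpha=a^\beta$. Letting $a\to0$ forces $\alpha=\beta=1$, which contradicts $g(1/2)<1/2$. ∎

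## B Analysis of the Emulation Algorithm

### B.1 Reduction to Independent Blocks

By Chebyshev's inequality, Step 1 aborts with probability at most $1/(qn)$. Given the preceding blocks, the first pair of each block has a law within $2^{-\lfloor\ell/\tau\rfloor}$ of $d$. At the cost of the last two terms of (2), we may therefore analyze a version that never aborts and uses i.i.d. stationary blocks. Its batches are independent Poisson processes of blocks.

Let $\mathcal B$ be the set of pairs in one stationary block. Define
$$h(x)=\mathbb P(x\in\mathcal B),\qquad h(x,x')=\mathbb P(x,x'\in\mathcal B).$$
Then $h(x)\ge d(x)$. Pairs with $d(x)=0$ are never queried and are omitted from all sums.

The expected number of visits to $x$ in a block is $\ell d(x)$. From the first visit onward, the expected number is at most $\sum_{t<\ell}(d(x)+2^{-\lfloor t/\tau\rfloor})\le\ell d(x)+2\tau$. Hence $\ell d(x)\le h(x)(\ell d(x)+2\tau)$, and
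$$\sum_x\frac{d(x)}{h(x)}\le1+\frac{2\tau SA}{\ell}.\tag{3}$$

### B.2 Bias

For a query $x$, the counter is Poisson with mean $nh(x)$. The stored answer comes from a uniformly chosen block containing $x$. By the Markov property at the first visit, this answer has law $P_x$ conditionally on any positive value of the counter.

Since $w(0)=0$ and the batches are independent, the score $Y$ of a particle satisfies
$$\mathbb EY=\mathbb E_{\rm sim}\Big[\text{output}\cdot\prod_{j=1}^q\bar w\big(nh(X_j)\big)\Big],$$
where $X_j$ is the $j$-th query under the true simulator.

By Lemma 3.4 and the choice of $u$, each factor has absolute value at most $1+\varepsilon/(8q)$. Also $(1+\varepsilon/(8q))^q\le2$. Telescoping the product, and then using $e^{-z}\le1/z$, coverage and (3), we obtain
$$|\mathbb EY-J|\le2\sum_{j=1}^q\Big(\frac{\varepsilon}{8q}+\mathbb E_{\rm sim}e^{-unh(X_j)}\Big)\le\frac\varepsilon4+\frac{2qC}{un}\sum_x\frac{d(x)}{h(x)}\le\frac\varepsilon2.\tag{4}$$

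### B.3 Variance

The *observation* of a particle in a batch is its answer together with $\min\{K_j,D+1\}$. Its observations determine its score.

**Lemma B.1.** Suppose two particles query $x$ and $x'$ in the same batch. The total variation distance between the joint law of their observations and the product of the marginals is at most
$$\frac{2(D+1)^2h(x,x')}{n\,h(x)h(x')}.$$

*Proof.* Give each block two independent uniform marks $U,U'\in[0,1]$, and let $\Xi$ be the marked Poisson process. The first observation can be generated by scanning the blocks containing $x$ in increasing order of $U$. The first block found supplies the answer. The scan stops at position $T_1$, when it has found $D+1$ blocks or reached $1$. Optional stopping gives $nh(x)\mathbb ET_1\le D+1$. The second observation is generated likewise from $x'$ and $U'$.

Let $\mathcal R_1=\{x\in\mathcal B,\ U\le T_1\}$. Form $\widetilde\Xi$ by replacing the points of $\Xi$ in $\mathcal R_1$ with those of an independent copy. By the strong Markov property, $\widetilde\Xi$ has the law of $\Xi$ and is independent of $(T_1,\Xi|_{\mathcal R_1})$.

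Run the second scan on $\widetilde\Xi$. It stops at $T_2$, where $nh(x')\mathbb ET_2\le D+1$, and explores $\mathcal R_2=\{x'\in\mathcal B,\ U'\le T_2\}$. Its observation is independent of the first. It agrees with the second scan on $\Xi$ unless $\Xi$ or $\widetilde\Xi$ has a point in $\mathcal R_1\cap\mathcal R_2$.

Condition on $T_2$ and apply optional stopping at $T_1$. This shows that the expected number of points of $\Xi$ in the intersection is $nh(x,x')\mathbb ET_1\mathbb ET_2$. Conditioning on $T_1$ and stopping at $T_2$ gives the same value for $\widetilde\Xi$. A union bound finishes the proof. ∎

**Proof of Theorem 3.5.** Couple two particles to two independent particles, one batch at a time. The probability that a particle is alive and queries $x$ in batch $j$ is at most $\mu_j(x)$. Moreover,
$$\sum_{x,x'}\mu_j(x)\mu_j(x')\frac{h(x,x')}{h(x)h(x')}=\mathbb E\Big(\sum_{x\in\mathcal B}\frac{\mu_j(x)}{h(x)}\Big)^2\le C\ell,$$
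because the inner sum has mean $1$ and is at most $C\ell$.

By Lemma B.1, the coupling fails with probability at most $2q(D+1)^2C\ell/n$. Scores are bounded by $2^{qD}$ in absolute value, so
$$\operatorname{Var}\widehat J\le4^{qD}\Big(\frac1R+\frac{4q(D+1)^2C\ell}{n}\Big).$$
Chebyshev's inequality, (4) and Section B.1 give (2). There are at most $2qn$ blocks, and each uses $2\ell$ transitions including its gap. ∎

### B.4 Proof of Theorem 3.6

We may assume $M\le S$ and $\varepsilon<1$. Round the observed rewards down to multiples of $\varepsilon/(3H)$. This changes $V^\star$ by at most $\varepsilon/3$. Take the planner of Lemma 3.3(b) with accuracy $\varepsilon/3$. Apply Theorem 3.5 with accuracy $\varepsilon/(3H)$, the least admissible $n$, and
$$D=\Big\lfloor\frac{\log_2M}{8q}\Big\rfloor,\qquad R=\lceil M^{1/3}\rceil,\qquad\ell=\tau\lceil2\log_2S\rceil.$$
Since $M\ge(\log S)^2$, the condition on $D$ holds for large $S$. We have $n=\Theta(S/(\ell D))$, so the trajectory length is $O(S/\log M)$.

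Since $4^{qD}\le M^{1/4}$, the bound (2) is $O(M^{-1/12}+S^{-3/4}\log^5S)=o(1)$. Each particle stores $q$ answers, $q$ counters and a flag recording whether its query has occurred in the current block. The total memory is $O(R\log S)=O(M^{5/6})$, which is at most $M$ for large $S$. The learner returns $H\widehat J$. ∎

## C A Streaming Inequality

Let $\xi_1,\dots,\xi_N$ be i.i.d. on a finite alphabet. Let $W_0$ be constant and $W_t=\Phi_t(W_{t-1},\xi_t)\in\{0,1\}^M$, with deterministic maps $\Phi_t$. Let $\varphi\in[0,1]$ be a function of $W_N$.

**Condition C.1.** The finitely many functions $(u_i)_{i\in I}$ on the alphabet have mean zero and satisfy $N\mathbb Eu_i^2\le\alpha$. For every Euclidean unit vector $a\in\mathbb R^I$,
$$\Big\|\sum_ia_iu_i\Big\|_\infty\le1,\qquad N\,\mathbb E\Big(\sum_ia_iu_i\Big)^2\le\beta.$$

Define
$$\widehat\varphi_i(k)=\sum_{E\subseteq[N],\,|E|=k}\mathbb E\Big[\varphi\prod_{t\in E}u_i(\xi_t)\Big].$$
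If the law of each symbol is multiplied by the density $1+u_i$, the mean of $\varphi$ becomes $\sum_{k\ge0}\widehat\varphi_i(k)$.

**Lemma C.2.** Under Condition C.1, for every $k\ge3$,
$$\sum_{i\in I}|\widehat\varphi_i(k)|\le\sqrt\beta\,(\beta+M+2)\sqrt{\frac{\alpha^{k-2}}{(k-1)!}}.$$

*Proof.* We control the first index of $E$ by the memory bound, the last by a martingale, and the others by orthogonality.

*First index.* Let $X_{i,t}=\sum_{j\le t}u_i(\xi_j)$ and $\bar X_{i,t}=\mathbb E[X_{i,t}\mid W_t]$. Write $X_t,\bar X_t$ for the corresponding vectors in $\mathbb R^I$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb Ee^{\langle a,X_t\rangle}\le e^\beta$ for every unit vector $a$.

Consider a value $w$ of $W_t$ with probability $p(w)>0$, and choose $a$ in the direction of $\bar X_t(w)$. Jensen's inequality gives $\exp\|\bar X_t(w)\|_2\le e^\beta/p(w)$. There are at most $2^M$ memory values, so $\mathbb P(\log(1/p(W_t))>M+z)\le e^{-z}$ for $z\ge0$. Consequently,
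$$\sum_i\mathbb E\bar X_{i,t}^2\le(\beta+M+2)^2.\tag{5}$$

*Last index.* The martingale $\varphi_t=\mathbb E[\varphi\mid\xi_1,\dots,\xi_t]$ is a function of $W_t$. Put
$$\psi_{i,t}=\mathbb E[u_i(\xi_t)(\varphi_t-\varphi_{t-1})\mid W_{t-1}].$$
Apply conditional Cauchy–Schwarz to $\sum_ia_i\psi_{i,t}$ and maximize over unit vectors $a$. This gives $\sum_i\psi_{i,t}^2\le(\beta/N)\mathbb E[(\varphi_t-\varphi_{t-1})^2\mid W_{t-1}]$. Summing the martingale increments,
$$\sum_{i,t}\mathbb E\psi_{i,t}^2\le\beta/N.\tag{6}$$

*Remaining indices.* For $t_1<\dots<t_k$,
$$\mathbb E\Big[\varphi\prod_{j=1}^ku_i(\xi_{t_j})\Big]=\mathbb E\Big[\psi_{i,t_k}\prod_{j=1}^{k-1}u_i(\xi_{t_j})\Big].$$
Summing over $t_1$ produces the factor $X_{i,t_2-1}$. Every other factor is a function of $W_{t_2-1}$ and $\xi_{t_2},\dots,\xi_N$. We may therefore replace $X_{i,t_2-1}$ by $\bar X_{i,t_2-1}$. Thus
$$\widehat\varphi_i(k)=\sum_t\mathbb E[\psi_{i,t}Y_{i,t}],\qquad Y_{i,t}=\sum_{E\subseteq[t-1],\,|E|=k-2}\bar X_{i,\min E-1}\prod_{j\in E}u_i(\xi_j).$$

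The summands of $Y_{i,t}$ are orthogonal. To see this, take $E\ne E'$ and let $j$ be the largest element of their symmetric difference. Since $|E|=|E'|$, both minima are at most $j$, so neither $\bar X$ factor depends on $\xi_j$. The product of the two summands contains $u_i(\xi_j)$ exactly once, and its other factors are independent of $\xi_j$.

There are $\binom N{k-1}$ pairs $(E,t)$. By (5),
$$\sum_{i,t}\mathbb EY_{i,t}^2\le(\beta+M+2)^2\binom N{k-1}\Big(\frac\alpha N\Big)^{k-2}\le(\beta+M+2)^2\frac{N\alpha^{k-2}}{(k-1)!}.$$
Cauchy–Schwarz and (6) complete the proof. ∎

## D Proof of the Lower Bound

### D.1 The Chains

Let $m=S-5$. The states are $s_0$, middle states $1,\dots,m$ and $\varnothing$, and three states $\mathsf{win},\mathsf{lose},o$. All actions have the same effect, and the behavior policy is uniform. The reward is $1$ at $\mathsf{win}$ and $0$ elsewhere. Given parameters $(z_i,p_i)_{i\le m}$, the transitions are as follows.

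- From $s_0$, move to $i$ with probability $z_i/m$ and to $\varnothing$ with probability $b_\varnothing=1-\sum_iz_i/m$.
- From $i$, move to $\mathsf{win}$ with probability $p_i$ and otherwise to $\mathsf{lose}$. From $\varnothing$, move to $\mathsf{lose}$.
- From $\mathsf{win}$ or $\mathsf{lose}$, move to $o$. From $o$, move to $o$ or $s_0$ with equal probability.

Call the parameters *valid* if $b_\varnothing\ge0$. The mean return time to $s_0$ is $5$, so $d(s_0)=1/5$. From any state, the chain is at $o$ three steps later with probability at least $1/8$. Since $(7/8)^6<1/2$, Condition 2.1 holds with $\tau=18$.

Let $\nu=\sum_i(z_i/m)\delta_{p_i}+b_\varnothing\delta_0$. The Bellman equation gives
$$V^\star(s_0)=\gamma^2\Psi(\nu)+\gamma^3V^\star(o).$$
Since $0\le V^\star(o)\le\gamma\max\{V^\star(o),V^\star(s_0)\}$, we have $V^\star(o)\le V^\star(s_0)$. The equation at $o$ then gives $V^\star(o)=\chi V^\star(s_0)$, where $\chi=\gamma g(1/2)/(1-\gamma+\gamma g(1/2))$. Hence
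$$V^\star(s_0)=c_\gamma\Psi(\nu),\qquad c_\gamma=\frac{\gamma^2}{1-\gamma^3\chi}\ge\gamma^2.\tag{7}$$

### D.2 Two Priors

Choose $\zeta>0$ with $\gamma^2(\Gamma/2-\zeta)>\varepsilon$. By Lemma 3.2, we can fix $y\in(0,1/10)$ so that a change of at most $9y$ in total variation changes $\Psi$ by at most $\zeta$.

Let $D\ge1$ be an integer, chosen below with $D=O(\log S)$. Let $c_0,\dots,c_D$ be the Lagrange basis polynomials for the nodes $0,1,4,\dots,D^2$, evaluated at $y$. Then
$$y^k=\sum_{j=1}^Dc_jj^{2k}\qquad(1\le k\le D).\tag{8}$$
For $j\ge1$,
$$|c_j|\le\frac y{j^2}\prod_{1\le i\le D,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2y}{j^2}\cdot\frac{(D!)^2}{(D-j)!\,(D+j)!}\le\frac{2y}{j^2}.$$
In particular, $\sum_{j\ge1}|c_j|\le4y$. Set
$$Z_j=\frac{2j^2}y,\qquad Z=Z_D,\qquad\kappa=\frac{1-4y}{1+\sum_{j\ge1}|c_j|}\in[1-8y,1].$$

For $\theta\in\{0,1\}$, let $\theta_j=1-\theta$ if $c_j>0$ and $\theta_j=\theta$ otherwise. Define a law of $(z,p)$ by
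$$\Pi_\theta=\frac\kappa2\,\delta_2\otimes\nu_\theta+\kappa\sum_{j=1}^D\frac{|c_j|}{Z_j}\,\delta_{Z_j}\otimes\nu_{\theta_j}+\frac y{2Z}\,\delta_{(2Z,1/2)}+(\text{remaining mass})\,\delta_{(0,0)}.$$
The first three terms have total mass less than $1$. Under both priors, $\mathbb Ez=1-3y$.

We also use the coordinates $\omega=(\omega^1,\omega^0)=(zp,z(1-p))\in[0,Z]^2$. In these coordinates, the third term is an atom at $\omega_*=(Z,Z)$.

*The priors agree on all polynomials in $\omega$ of degree at most $D+1$.* Indeed,
$$\Pi_1-\Pi_0=\kappa\Big(\frac12\delta_2-\sum_{j=1}^D\frac{c_j}{Z_j}\delta_{Z_j}\Big)\otimes(\nu_1-\nu_0).$$
A monomial of degree $k$ equals $z^k$ times a polynomial in $p$ of degree at most $k$. For $k\le1$, the integral against the second factor vanishes, because $\nu_0$ and $\nu_1$ have equal means. For $2\le k\le D+1$, the integral against the first factor vanishes by (8).

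*The priors separate the values.* For $t\in[0,1]$, put $\Pi_t=(1-t)\Pi_0+t\Pi_1$, and draw the $m$ parameters independently from $\Pi_t$. Hoeffding's inequality gives
$$\mathbb P(b_\varnothing<y)\le e^{-2my^2/Z^2}.\tag{9}$$
Under $\Pi_\theta$, consider the mass that states with $z_i=2$ contribute to $\nu$ at an atom $p$ of $\nu_\theta$. It has mean $\kappa\nu_\theta(p)$ and variance at most $1/m$. So, with probability $1-o(1)$, the parameters are valid and $\|\nu-\nu_\theta\|_{\rm TV}\le9y$.

Put $\bar\Psi=(\Psi(\nu_0)+\Psi(\nu_1))/2$. On this event, (7) shows that $V^\star(s_0)$ lies more than $\varepsilon$ above $c_\gamma\bar\Psi$ when $\theta=1$, and more than $\varepsilon$ below it when $\theta=0$. Comparing the output of a correct learner with $c_\gamma\bar\Psi$ therefore distinguishes the priors with advantage at least $1/3-o(1)$.

### D.3 Proof of Theorem 4.2

Suppose that a correct learner reads $N\le ym/(66D)$ transitions, so that $NZ/m\le D/33$.

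Fix its seed, the actions and the holding times at $o$. These are independent of the parameters. Each excursion from $s_0$ is now described by one i.i.d. symbol. The symbol is $(i,c)$ with probability $\omega_i^c/m$, where $c\in\{0,1\}$ indicates a win, and it is $\varnothing$ with probability $b_\varnothing$. The test of Section D.2 becomes a function $\varphi$ as in Appendix C, ignoring any unused symbols.

All $N$ symbols fit in $S^2$ bits, so we may assume $M\le S^2$. Take
$$D=\lceil2\log_2M\rceil+D_0,$$
where $D_0$ is a large integer depending only on $y$.

Let $F(\omega_1,\dots,\omega_m)$ be the mean of $\varphi$, with $F=0$ for invalid parameters. Let $\mathcal F(t)$ be the mean of $F$ under $\Pi_t^{\otimes m}$, and define
$$\Delta_i=\int F(\omega_1,\dots,\omega_{i-1},v,\omega_{i+1},\dots,\omega_m)\,(\Pi_1-\Pi_0)(dv).$$
Then $|\Delta_i|\le1$, and $\Delta_i$ does not depend on $\omega_i$. With $I=\{i:\omega_i=\omega_*\}$, it follows that
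$$\mathcal F'(t)=\sum_{i=1}^m\mathbb E\Delta_i=\frac{2Z}y\,\mathbb E\sum_{i\in I}\Delta_i.\tag{10}$$

Fix parameters with $b_\varnothing\ge y$, and let $v\in[0,Z]^2$. For $i\in I$, replacing $\omega_i$ by $v$ preserves validity. It multiplies the symbol law by $1+u_i$, where
$$u_i(i,c)=\frac{v^c}Z-1,\qquad u_i(\varnothing)=\frac{2Z-v^0-v^1}{m\,b_\varnothing},$$
and $u_i$ vanishes elsewhere. These functions have mean zero.

We check Condition C.1 for large $S$, using $Z=O(\log^2S)$. For a unit vector $a$, the sum $\sum_ia_iu_i$ has absolute value at most $1$ away from $\varnothing$, and at most $2Z/(y\sqrt m)\le1$ at $\varnothing$. Furthermore,
$$N\mathbb Eu_i^2\le\frac{NZ}m\Big(2+\frac{4Z}{my}\Big)\le\frac D{11},\qquad N\mathbb E\Big(\sum_ia_iu_i\Big)^2\le\frac{NZ}m\Big(2+\frac{4Z}y\Big)\le\frac{D^3}{y^2}.$$
Thus the condition holds with $\alpha=D/11$ and $\beta=D^3/y^2$.

The integrand of $\Delta_i$ equals $\sum_k\widehat\varphi_i(k)$. Since $u_i$ is affine in $v$, the $k$-th term is a polynomial in $v$ of degree at most $k$. Moment matching removes all terms with $k\le D+1$. For $j\ge D$, we have $\alpha^j/j!\le(e\alpha/j)^j\le4^{-j}$. The measure $|\Pi_1-\Pi_0|$ has mass at most $2$, so Lemma C.2 gives
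$$\sum_{i\in I}|\Delta_i|\le2\sqrt\beta(\beta+M+2)\sum_{j\ge D}2^{-j}=4\sqrt\beta(\beta+M+2)2^{-D}.$$

Combining this with (9) and (10),
$$|\mathcal F(1)-\mathcal F(0)|\le\frac{2Z}y\Big(4\sqrt\beta(\beta+M+2)2^{-D}+me^{-2my^2/Z^2}\Big).$$
Since $M\le2^{D/2}$, the right side is at most $c(y)D^72^{-D/2}+o(1)$ for a constant $c(y)$. This is less than $1/4$ when $D_0$ and $S$ are large.

The bound holds for every choice of the randomness that we fixed, and hence on average. It contradicts Section D.2. Therefore
$$N>\frac{ym}{66D}=\Omega\Big(\frac S{\log\min\{M,S\}}\Big).\qquad∎$$

### D.4 Proof of Corollary 4.3

The first claim combines Theorems 3.6 and 4.2. To select an action, estimate every $Q^\star(s_0,a)$ within $\varepsilon/2$ as in Section B.4, in parallel on the same trajectory, and return a maximizer.

For the lower bound, take $m=S-6$ and keep action $1$ at $s_0$ as before. Let the other actions at $s_0$ lead to one new state, which has reward $\gamma\bar\Psi$ and moves to $\mathsf{lose}$. Condition 2.1 is unaffected. For $a\ne1$,
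$$Q^\star(s_0,1)-Q^\star(s_0,a)=\gamma^2(\Psi(\nu)-\bar\Psi).$$
With probability $1-o(1)$, this exceeds $\varepsilon$ under $\Pi_1$ and is below $-\varepsilon$ under $\Pi_0$. An $\varepsilon$-optimal action therefore identifies the prior. Section D.3 applies to this test, with the symbol of an excursion ignored whenever its first action is not $1$. ∎
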